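\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}}
\def\R{\mathbb R}
\def\B{\mathcal B}
\def\F{\mathcal F}
\def\U{\mathcal U}

\title{Exact block designs for arbitrary treatment comparisons:\\ an asymptotically sharp rounding bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $v$ treatments are compared in $b$ blocks of size $k\geq2$, that the block effects are fixed and additive, and that a treatment may be repeated within a block. Let $r=bk/v$ be the average replication. We prove that for every approximate design, i.e., every probability distribution on the possible blocks, there exists an exact design that retains, in the Loewner ordering, at least the fraction
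$$1-\frac{2+\eta}{\sqrt{r(k-1)}}-\frac{K}{r}$$
of its information. Here $\eta>0$ is arbitrary and $K$ depends only on $\eta$. The bound therefore applies to every system of contrasts and every information function. The constant $2$ is the best possible for each block size, and the last term cannot be omitted. General rounding theory requires on the order of $v/\ell^2$ blocks to guarantee a loss of at most $\ell$. We show that $O(v/(k\ell)^2+v/(k\ell))$ blocks suffice. For blocks of size two, we also find the optimal approximate designs in closed form. If the contrasts are pairwise comparisons that form a connected graph with Laplacian $L$, then for every $p\in[-\infty,0]$ the unique $\Phi_p$-optimal design is given by the off-diagonal elements of $L^{p/(p-1)}$.
\end{abstract}

\section{Introduction}

Suppose that a given system of contrasts among $v$ treatments is to be estimated from $b$ blocks, each consisting of $k$ trials. Optimal exact designs for this problem are known mainly for highly symmetric systems and for special values of $v$, $b$ and $k$. The classical examples are the balanced block designs for all pairwise comparisons (\cite{Kiefer}) and their analogues for comparisons with a control (\cite{MajumdarNotz}); see \cite{BaileyCameron} for a survey.

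For general systems of contrasts, one turns to approximate theory. \cite{RosaHarman} showed that if each block can be divided among the treatments in arbitrary proportions, it is enough to find the optimal treatment proportions in the model without blocks. \cite{Rosa} studied these proportions for pairwise comparisons specified by a graph, using the vertex-weighted Laplacian, and proposed them as the first step in designing an experiment with nuisance effects. The remaining step is to construct actual blocks, and it is the subject of this paper.

A block of size $k$ cannot be divided arbitrarily. As a result, the optimal treatment proportions determine the attainable information only up to a factor between $1-1/k$ and $1$, however many blocks are available (see Section \ref{ssModel}). We therefore take an approximate design to be a probability distribution on the possible blocks of size $k$. Such designs describe exactly what can be attained as $b\to\infty$. The question is how much of their information can be retained with a given number of blocks.

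The known general answers treat each block as a single design point. The efficient rounding of \cite{PukelsheimRieder} loses at most the fraction $m/b$, where $m$ is the size of the support, which can be of order $v^2$. When each design point has an information matrix of rank one, \cite{AllenZhu} and \cite{LauZhou} obtained bounds that do not depend on the support, and \cite{LWZa} obtained an explicit one. For blocks of size two, the last result retains the fraction $(1-\sqrt{(v-2)/b})^2$ in the Loewner ordering. With $r=bk/v$, this is a loss of about $2\sqrt{2/r}$. For matrices of higher rank, the sparsification theorem of \cite{Silva}, which extends that of \cite{BSS} and permits non-integer weights, has an error of order $\sqrt{v/b}=\sqrt{k/r}$. For a fixed number of trials, this bound gets worse as the blocks grow.
\bigskip

We show that the worst-case loss in fact gets smaller as the blocks grow. By Theorem \ref{tMain}, every approximate block design can be replaced by an exact one with a loss of at most
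$$\frac{2+\eta}{\sqrt{r(k-1)}}+\frac{K}{r},$$
where $\eta>0$ is arbitrary and $K$ depends only on $\eta$. The leading term is smaller than $\sqrt{k/r}$ by a factor of order $k$. Theorem \ref{tLower} shows that its constant cannot be improved for any $k$, and that the second term is needed. The obstruction is the bound of Alon and Boppana (see \cite{Nilli}) for the concurrence graph, which applies when all pairwise comparisons are of interest. Thus, for fixed $k$ and large $r$, no system of contrasts is asymptotically harder to round than all pairwise comparisons of many treatments. The theorem is an existence result. The exact design may repeat a treatment within a block, and it may use blocks outside the support of the approximate design.

The gain has a simple source. Once the replications are fixed, a block enters the information matrix only through a term of rank one. We minimize the number of blocks, modified by a concave penalty for non-integer weights and by a barrier function. The first-order conditions force the rank-one term to be small for every block in use. The second-order conditions then show that only $O(v)$ weights are not integers. Finally, the remaining fractions of blocks are pooled and redistributed.

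Several ingredients are borrowed. Concave penalties for integrality go back at least to \cite{Raghavachari}, and rounding under linear constraints to \cite{BeckFiala}. Looking for a direction of small curvature of a barrier function in a subspace of small codimension is a technique of discrepancy theory; see \cite{ReisRothvoss}, \cite{PesentiVladu} and, with preserved vertex degrees, \cite{LWZb}. Spectral potentials with a concave term have also been used in recent algorithmic work on the Kadison--Singer problem. The final redistribution uses a theorem of \cite{MSS}. The main new step is Lemma \ref{lGeometry}, which gives both the dependence on $k$ and the sharp constant.

We then return to pairwise comparisons represented by a connected graph with Laplacian $L$. For blocks of size two, Theorem \ref{tPairs} solves the approximate problem for every such graph and every Kiefer's criterion $\Phi_p$, $p\leq0$: the Laplacian of the optimal concurrence graph is proportional to $L^{p/(p-1)}$. This links the two graph representations that \cite{Rosa} sets against each other. For bipartite graphs, we also give the $E$-optimal approximate designs for every block size.

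\subsection{Notation}

We write $e_i$ for the $i$-th unit vector, $1_v$ for the vector of ones, $J_v=1_v1_v^T$, and $1_v^\perp$ for the orthogonal complement of $1_v$. The Loewner ordering is denoted by $\preceq$, and the Moore--Penrose inverse of $A$ by $A^+$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean inner product and norm. For matrices, $\|\cdot\|$ is the Frobenius norm. The integer and fractional parts of $t$ are $\lfloor t\rfloor$ and $\{t\}$.

\subsection{The Model}\label{ssModel}

Let $v\geq2$, $k\geq2$ and $b\geq1$. The response in trial $l$ of block $j$ is
$$Y_{jl}=\tau_{i(j,l)}+\beta_j+\varepsilon_{jl},\quad j=1,\ldots,b,\quad l=1,\ldots,k,$$
where $i(j,l)$ is the chosen treatment, $\tau$ and $\beta$ are the fixed effects of treatments and blocks, and the errors are uncorrelated with zero mean and a common variance. We put $N=bk$ and $r=N/v$.

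A block is described by the numbers of occurrences of the treatments in it, i.e., by an element of
$$\B=\{n\in\{0,1,\ldots,k\}^v:\ 1_v^Tn=k\}.$$
For $n\in\B$ and $y\in\R^\B$, let
$$C_n=\diag(n)-\frac1k nn^T,\qquad C(y)=\sum_{n\in\B}y_nC_n.$$
A \emph{design} is a non-negative vector $y\in\R^\B$, and its size is $|y|=\sum_ny_n$. It is \emph{approximate} if $|y|=1$. It is an \emph{exact design with $b$ blocks} if its elements are integers and $|y|=b$. The matrix $C(y)$ is the usual information matrix for the treatment effects. For an exact design, $kC(y)$ is the Laplacian of the concurrence multigraph, in which treatments $i\neq j$ are joined by $\sum_ny_nn_in_j$ edges.

Let $Q^T\tau$ be a system of contrasts, so that $Q^T1_v=0$. A design $y$ is feasible for $Q^T\tau$ if the columns of $Q$ lie in the column space of $C(y)$. The variance matrix of the least squares estimator is then proportional to $V_Q(y)=Q^TC^+(y)Q$, and we put $N_Q(y)=V_Q^+(y)$. A criterion $\Phi$ is a function of $N_Q(y)$ that is to be maximized, and we write $\Phi(y)$ for its value. Kiefer's criterion $\Phi_p$, $p\in[-\infty,0]$, is the power mean of order $p$ of the positive eigenvalues of $N_Q(y)$. The values $p=0,-1,-\infty$ give $D$-, $A$- and $E$-optimality; see \cite{puk}.

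The treatment proportions of a design $y\neq0$ are $w=\sum_ny_nn/(k|y|)$. For a probability vector $w$, let $M_\tau(w)=\diag(w)-ww^T$, which is the information per trial in the model with a constant term and no blocks. We have $C_n=kM_\tau(n/k)$ and
\begin{equation}\label{eMin}
x^TM_\tau(w)x=\min_{c\in\R}\sum_iw_i(x_i-c)^2.
\end{equation}
Hence $M_\tau$ is concave, and every design $y$ with treatment proportions $w$ satisfies
\begin{equation}\label{eUpper}
C(y)\preceq k|y|M_\tau(w).
\end{equation}
On the other hand, let $\xi_w$ be the approximate design in which the $k$ treatments of a block are drawn independently from $w$. The moments of the multinomial distribution give
\begin{equation}\label{eMulti}
C(\xi_w)=(k-1)M_\tau(w).
\end{equation}
Relations \eqref{eUpper} and \eqref{eMulti} give the factor between $1-1/k$ and $1$ mentioned above.

\section{Exact designs}\label{sExact}

This section is devoted to the following theorem.

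\begin{theorem}\label{tMain}
For every $\eta>0$, there exists $K=K(\eta)$ with the following property. For all $v\geq2$, $k\geq2$, $b\geq1$ and every approximate design $\xi$, there exists an exact design $\nu$ with $b$ blocks such that
\begin{equation}\label{eMain}
C(\nu)\succeq\kappa\,b\,C(\xi),\qquad\text{where}\quad\kappa=1-\frac{2+\eta}{\sqrt{r(k-1)}}-\frac Kr.
\end{equation}
For $\eta=2$, one can take $K=40$.
\end{theorem}

Since $r=bk/v$, the loss $1-\kappa$ is at most $\ell$ once $b$ exceeds an absolute constant times $v/(k\ell)^2+v/(k\ell)$.

The freedom to leave the support of $\xi$ is essential. Let $v>k$ and let $\xi$ be uniform on the blocks $\{1,\ldots,k-1,j\}$, $j=k,\ldots,v$. An exact design made of these blocks omits a treatment unless $b\geq v-k+1$, whereas $\kappa>0$ already for $b$ of order $v/k$.

\subsection{Designs with given treatment proportions}

We first show that the upper bound \eqref{eUpper} can be attained by an exact design up to $O(b+v)$ trials. We use the following result of \cite{MSS}; it is the combination of Theorems 2.7, 3.4 and 4.1 and Lemma 3.5 in the arXiv version of that paper.

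Let $A_1$, $A_2$ be symmetric $N\times N$ matrices that have $1_N$ as an eigenvector. Let $\lambda_{j,1},\ldots,\lambda_{j,N-1}$ be the eigenvalues of $A_j$ on $1_N^\perp$, and let $t_j$ be the largest solution of
$$\frac1{N-1}\sum_{m=1}^{N-1}\frac1{t-\lambda_{j,m}}=1.$$
Then, there exists a permutation matrix $\Pi$ such that the second largest eigenvalue of $A_1+\Pi A_2\Pi^T$ is at most $t_1+t_2-1$.

\begin{lemma}\label{lProportions}
For every probability vector $w$ and every $b\geq1$, there exists an exact design $\nu$ with $b$ blocks such that
$$C(\nu)\succeq\big((k-\tfrac32)b-4v\big)M_\tau(w).$$
\end{lemma}

\begin{proof}
We may assume that the coefficient is positive. Put $c=(\sqrt v+\sqrt b)/\sqrt N$. Then $Nc^2\leq\frac32b+3v$, so that $N>v$ and $c<1$. Choose integers $r_i\geq(N-v)w_i$ with sum $N$. Assign treatment $i$ to $r_i$ of the $N$ trials, and let $X$ be the $N\times v$ incidence matrix of this assignment. Let $A_1$ be the orthogonal projector on the column space of $X$. Let $A_2$ be the orthogonal projector on the span of the indicators of some partition of the trials into $b$ blocks of size $k$.

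If a fraction $\alpha$ of the eigenvalues $\lambda_{j,m}$ are equal to one and the others are zero, then $t_j=1+\sqrt\alpha$. Therefore, $t_1\leq1+\sqrt{v/N}$ and $t_2\leq1+\sqrt{b/N}$. By the result quoted above, the partition can be chosen so that the second largest eigenvalue of $A_1+A_2$ is at most $1+c$. The largest eigenvalue is $2$, with eigenvector $1_N$. Thus all eigenvalues on $1_N^\perp$ are at most $1+c$.

Let $u\perp1_N$ be a unit vector with $A_1u=u$ and $A_2u\neq0$, and let $u'=A_2u/\|A_2u\|$. Then $u'\perp1_N$ and $A_1+A_2\succeq uu^T+u'u'^T$. The last matrix has the eigenvalue $1+\|A_2u\|$, and hence $\|A_2u\|\leq c$. The resulting design has $C(\nu)=X^T(I_N-A_2)X$. Using \eqref{eMin}, we get
$$x^TC(\nu)x\geq(1-c^2)\min_{a\in\R}\sum_ir_i(x_i-a)^2\geq(1-c^2)(N-v)\,x^TM_\tau(w)x$$
for every $x$. Finally, $(1-c^2)(N-v)\geq N-v-Nc^2\geq N-\frac32b-4v$.
\end{proof}

By \eqref{eUpper}, Lemma \ref{lProportions} gives, for every approximate design $\xi$, an exact design with
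\begin{equation}\label{eCrude}
C(\nu)\succeq\Big(1-\frac3{2k}-\frac4r\Big)bC(\xi).
\end{equation}
This suffices for Theorem \ref{tMain} when $r=O(k)$. For larger $r$, we apply the lemma only to a small part of the design.

\begin{lemma}\label{lComplete}
Let $y$ be a design with at most $K_0v$ non-integer elements, and let
$$|y|\leq b-\frac{(3K_0+8)v}{k-1}.$$
Then, there exists an exact design $\nu$ with $b$ blocks such that $C(\nu)\succeq C(y)$.
\end{lemma}

\begin{proof}
Write $y=\lfloor y\rfloor+y'$, and let $m=|y'|\leq K_0v$. Let $w$ be the treatment proportions of $y'$, chosen arbitrarily if $m=0$. After the blocks of $\lfloor y\rfloor$ have been used, there remain $b'\geq m+(3K_0+8)v/(k-1)$ blocks. Since $k-\frac32\geq\frac12(k-1)$,
$$(k-\tfrac32)b'-4v\geq km-\tfrac32K_0v+\tfrac12(3K_0+8)v-4v=km.$$
By Lemma \ref{lProportions} and \eqref{eUpper}, some exact design $\nu'$ with $b'$ blocks satisfies $C(\nu')\succeq kmM_\tau(w)\succeq C(y')$. Take $\nu=\lfloor y\rfloor+\nu'$.
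\end{proof}

\subsection{A penalized design problem}

Let $\epsilon\geq0$ and $0<\delta<1$. Given a non-negative definite $v\times v$ matrix $Z$ with $Z1_v=0$, we put
$$P=Z+\epsilon Z^2,\qquad H(h)=\tr\big(Z\,C(h)\,(Z+2\epsilon Z^2)\,C(h)\big),\quad h\in\R^\B.$$
For a set $\F\subseteq\B$, we identify $\R^\F$ with the vectors that vanish outside $\F$. We will work with the conditions
\begin{equation}\label{eNormal}
\tr(PC_n)\leq k-1\ \text{ for all }n\in\B,\qquad\tr(PC_n)\geq k-1-\delta\ \text{ for all }n\in\F.
\end{equation}
They are an approximate version of the normality inequalities in the Equivalence Theorem. By \eqref{eMulti}, the first of them implies that
\begin{equation}\label{eRadius}
\tr(PM_\tau(w))\leq1\quad\text{for every probability vector }w.
\end{equation}

\begin{lemma}\label{lPenalty}
Let $\xi$ be an approximate design, and let $b_0>0$ and $\sigma>0$. Then, there exist a design $y$ with $C(y)\succeq b_0C(\xi)$ and a matrix $Z$ as above such that, for $\F=\{n:\ y_n\notin\mathbb Z\}$,
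\begin{enumerate}
\item[(i)] conditions \eqref{eNormal} hold;
\item[(ii)] $H(h)\geq\sigma\delta\|h\|^2$ for all $h\in\R^\F$;
\item[(iii)] $(k-1-\delta)|y|\leq(k-1)b_0+(1+\epsilon)\sigma v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(t)=\int_0^t(k-1-\delta\{u\})\,du$. The one-sided derivatives of $\phi$ lie in $[k-1-\delta,k-1]$, and $\phi''=-\delta$ outside the integers. Regard $S(y)=C(y)-b_0C(\xi)$ as an operator on $1_v^\perp$. On the non-empty set of designs for which $S(y)$ is positive definite, define
$$f(y)=\sum_{n\in\B}\phi(y_n)-\sigma\log\det S(y)+\epsilon\sigma^2\,\tr\,S^{-1}(y).$$
The first term is at least $(k-1-\delta)|y|$, and the eigenvalues of $S(y)$ are at most $k|y|$. Hence $f(y)\to\infty$ if $|y|\to\infty$, or if $y$ stays bounded and $S(y)$ approaches a singular operator. Therefore, $f$ attains its minimum at some $y$. Let $Z=\sigma S^{-1}(y)$, extended by $Z1_v=0$.

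In a direction $h$, the sum of the last two terms of $f$ has the first derivative $-\tr(PC(h))$ and the second derivative $H(h)/\sigma$. Every $y_n$ can be increased, which gives $\tr(PC_n)\leq k-1$. Every positive $y_n$ can be decreased, which gives $\tr(PC_n)\geq k-1-\delta$ whenever $y_n>0$. This proves (i). In a direction $h\in\R^\F$, the function $f$ is smooth at $y$, and its second derivative $H(h)/\sigma-\delta\|h\|^2$ is non-negative. This proves (ii).

The first-order inequalities also yield
$$(k-1-\delta)|y|\leq\tr(PC(y))\leq(k-1)b_0+\tr(PS(y)),$$
where $\tr(PS(y))=\sigma(v-1+\epsilon\,\tr Z)$. Inequality \eqref{eRadius} with $w=1_v/v$ gives $\tr Z\leq\tr P\leq v$, and (iii) follows.
\end{proof}

\subsection{The number of non-integer weights}

Next, we show that properties (i) and (ii) of Lemma \ref{lPenalty} force $\F$ to be small. Part (i) of the following lemma is enough for the correct order of the loss. Part (ii) gives the sharp constant, and it is the only place where $\epsilon>0$ is needed.

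\begin{lemma}\label{lGeometry}
Suppose that \eqref{eNormal} holds and that $H(h)\geq\omega\|h\|^2$ for all $h\in\R^\F$.
\begin{enumerate}
\item[(i)] If $\omega=2(1+\delta)^2$, then $|\F|\leq2v$.
\item[(ii)] For every $\epsilon>0$, there exist $\delta_0\in(0,1)$ and $K_0$, depending only on $\epsilon$, such that if $\delta\leq\delta_0$ and $\omega=(1+\epsilon)(k-1)/k$, then $|\F|\leq K_0v$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: representing the treatments by vectors.}
Let the probability vector $\pi$ maximize $\tr(PM_\tau(\pi))$, and let $\rho$ be the maximum. By \eqref{eRadius}, $\rho\leq1$. Define vectors in $\R^v\oplus\R^v$ by
$$x_i=\big(Z^{1/2}(e_i-\pi),\ \sqrt\epsilon\,Z(e_i-\pi)\big),\qquad\bar x_i=\big(0,\ \sqrt\epsilon\,Z(e_i-\pi)\big).$$
Then $\langle x_i,x_j\rangle=(e_i-\pi)^TP(e_j-\pi)$. We have
$$M_\tau((1-t)\pi+te_i)=(1-t)M_\tau(\pi)+t(1-t)(e_i-\pi)(e_i-\pi)^T,$$
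so the optimality of $\pi$ gives $\|x_i\|^2\leq\rho$. Altogether,
\begin{equation}\label{eBall}
\|x_i\|^2\leq\rho\leq1,\qquad\sum_i\pi_ix_i=0,\qquad\sum_i\pi_i\|x_i\|^2=\rho.
\end{equation}
Write $x(n)=\sum_in_ix_i$, and similarly for other families of vectors. Since
$$C_n=\sum_in_i(e_i-\pi)(e_i-\pi)^T-\frac1k(n-k\pi)(n-k\pi)^T,$$
we obtain
\begin{equation}\label{eScatter}
\tr(PC_n)=\sum_in_i\|x_i\|^2-\frac1k\|x(n)\|^2.
\end{equation}
By \eqref{eNormal} and \eqref{eBall}, it follows that
\begin{equation}\label{eBalanced}
\|x(n)\|^2\leq k(1+\delta)\quad\text{for all }n\in\F.
\end{equation}

\emph{Step 2: counting dimensions.}
Let $T_n=x(n)x(n)^T-\bar x(n)\bar x(n)^T$. This is the matrix $x(n)x(n)^T$ with its lower right $v\times v$ submatrix replaced by zeros. Hence
\begin{equation}\label{eTn}
\|T_n\|^2\leq k^2(1+\delta)^2\quad\text{for all }n\in\F.
\end{equation}
Suppose that $h$ preserves the replications, i.e., $\sum_nh_nn=0$. Then $\sum_nh_n=0$ and
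$$C(h)=-\frac1k\sum_nh_n(n-k\pi)(n-k\pi)^T.$$
Because $H(h)=\|Z^{1/2}C(h)Z^{1/2}\|^2+2\epsilon\|Z^{1/2}C(h)Z\|^2$, we get
$$k^2H(h)=\Big\|\sum_nh_nT_n\Big\|^2.$$

Let $\U$ be a linear space of $2v\times2v$ matrices, and let $T_n^\perp$ be the component of $T_n$ orthogonal to $\U$. We claim that if $\|T_n^\perp\|^2\leq t$ for all $n\in\F$, then
\begin{equation}\label{eCount}
k^2\omega\,(|\F|-v-\dim\U)\leq t\,|\F|.
\end{equation}
Indeed, the non-negative quadratic form $h\mapsto\|\sum_nh_nT_n^\perp\|^2$ on $\R^\F$ has trace at most $t|\F|$. It coincides with $k^2H(h)$ on the subspace defined by $\sum_nh_nn=0$ and $\sum_nh_nT_n\perp\U$. The codimension of this subspace is at most $v+\dim\U$, which gives \eqref{eCount}.

Taking $\U=\{0\}$ and using \eqref{eTn}, we obtain $2(|\F|-v)\leq|\F|$ under the assumption of (i). This proves (i).

For (ii), it suffices to find $\U$ with $\dim\U\leq K_1v$, where $K_1$ depends only on $\epsilon$, such that
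\begin{equation}\label{eGoal}
\|T_n^\perp\|^2\leq(1+\epsilon/2)\,k(k-1)\quad\text{for all }n\in\F.
\end{equation}
Then \eqref{eCount} gives (ii) with $K_0=2(1+\epsilon)(K_1+1)/\epsilon$. By \eqref{eTn}, there exists $k_0=k_0(\epsilon)$ such that $\U=\{0\}$ works for all $k>k_0$, provided that $\delta_0$ is small enough. From now on, let $k\leq k_0$.

\emph{Step 3: the space $\U$.}
Let $R$ be a large number and let $\delta\leq1/R$. We write $o(1)$ for quantities whose size is bounded by a function of $\epsilon$ and $R$ alone that tends to zero as $R\to\infty$.

In the first copy of $\R^v$, let $\mathcal E$ be the span of the eigenvectors of $Z$ with eigenvalues at most $R$. Let $\zeta$ be the projection of $Z^{1/2}\pi$ on $\mathcal E$, and let $\mathcal E_0=\mathcal E\cap\zeta^\perp$. Decompose
$$x_i=z_i+u_i,\qquad z_i\in\mathcal E_0,\quad u_i\perp\mathcal E_0.$$
The component of $Z^{1/2}(e_i-\pi)$ orthogonal to $\mathcal E$ has squared norm at most $\|Z(e_i-\pi)\|^2/R\leq1/(\epsilon R)$. Therefore, $u_i-\bar x_i$ is a multiple of $\zeta$ up to $o(1)$. It follows that, for some vector $a$ depending on $n$,
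\begin{equation}\label{eSplit}
T_n=z(n)z(n)^T+z(n)u(n)^T+u(n)z(n)^T+(\zeta a^T+a\zeta^T)+o(1).
\end{equation}

The vector $z_j$ is also the projection of $Z^{1/2}e_j$ on $\mathcal E_0$. Hence
$$\sum_j\langle z_i,z_j\rangle^2=z_i^TZz_i\leq R.$$
Call treatments $i$ and $j$ \emph{linked} if $i=j$ or $|\langle z_i,z_j\rangle|>1/R$. Each treatment is linked to at most $R^3+1$ treatments. Let $\U$ be spanned by all matrices $\zeta a^T+a\zeta^T$, together with $z_iz_j^T$, $z_iu_j^T$ and $u_jz_i^T$ for all $i$, $j$ that are joined by a chain of at most $k$ links. Then
$$\dim\U\leq\big(2+3(R^3+1)^{k_0}\big)v.$$

\emph{Step 4: the distance of $T_n$ from $\U$.}
Fix $n\in\F$. Divide the $k$ trials of this block into groups, namely the connected components of the graph in which two trials are adjacent if their treatments are linked. Let $m$ be the number of groups. For a group $g$, let $z_g$ and $u_g$ be the sums of the corresponding vectors over its trials. Put $a_g=\|z_g\|^2$ and $A=\sum_ga_g$. For distinct groups, $\langle z_g,z_{g'}\rangle=o(1)$. In particular, $\|z(n)\|^2=A+o(1)$ and $\|z(n)-z_g\|^2=A-a_g+o(1)$.

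For $c\in\{0,1\}$, the matrix $\sum_g\big(z_gz_g^T+c\,z_gu_g^T+c\,u_gz_g^T\big)$ belongs to $\U$. Subtracting it and $\zeta a^T+a\zeta^T$ from \eqref{eSplit}, we get
\begin{align*}
\|T_n^\perp\|^2&\leq\Big\|\sum_gz_g(z(n)-z_g)^T\Big\|^2+2\Big\|\sum_gz_g(u(n)-cu_g)^T\Big\|^2+o(1)\\
&=t_c+o(1),
\end{align*}
where
$$t_c=\sum_ga_g\big(A-a_g+2\|u(n)-cu_g\|^2\big).$$
We will show that $\min(t_0,t_1)\leq k(k-1)+o(1)$.

By \eqref{eBalanced}, $\|u(n)\|^2\leq k-A+o(1)$. Moreover, $\sum_ga_g^2\geq A^2/m$. Thus
\begin{equation}\label{eT0}
t_0\leq2kA-\Big(1+\frac1m\Big)A^2+o(1).
\end{equation}
The maximum of this quadratic function of $A$ is $k^2m/(m+1)$, which is at most $k(k-1)$ if $m\leq k-1$. If $m=k\geq3$ and $A\leq3/2$, the function is at most its value $3k-\frac94(1+1/k)$ at $A=3/2$, which is again at most $k(k-1)$.

It remains to consider $m=k$ with either $k=2$ or $A>3/2$. The groups are now single trials, and we index the vectors by the trials $l=1,\ldots,k$. Put
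$$\gamma_l=-\sum_{j\neq l}\langle x_l,x_j\rangle,\qquad\gamma=\sum_l\gamma_l.$$
By \eqref{eScatter} and \eqref{eNormal},
\begin{equation}\label{eGamma}
k\,\tr(PC_n)=(k-1)\sum_l\|x_l\|^2+\gamma\leq k(k-1).
\end{equation}
Replace the treatment in trial $l$ by a random treatment drawn from $\pi$. By \eqref{eBall}, the expected change of $k\,\tr(PC_n)$ is $(k-1)(\rho-\|x_l\|^2)-2\gamma_l\geq-2\gamma_l$. By \eqref{eNormal}, the change is at most $k\delta$. Hence $\gamma_l\geq-k\delta/2=-o(1)$ for every $l$.

For distinct trials, $\langle u_l,u_j\rangle=\langle x_l,x_j\rangle+o(1)$. Therefore,
$$\|u(n)-u_l\|^2=\sum_{j\neq l}\|u_j\|^2+2\gamma_l-\gamma+o(1),$$
and
$$t_1=\sum_l\sum_{j\neq l}a_l\big(a_j+2\|u_j\|^2\big)+2\sum_la_l(2\gamma_l-\gamma)+o(1).$$
Since $\|x_l\|^2=a_l+\|u_l\|^2\leq1$, the double sum is at most
$$\sum_l\sum_{j\neq l}\|x_l\|^2\|x_j\|^2\leq(k-1)\sum_l\|x_l\|^2\leq k(k-1)-\gamma,$$
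where we used \eqref{eGamma}. If $k=2$, then $2\gamma_l=\gamma$ for both $l$, and so $t_1\leq k(k-1)+o(1)$. If $A>3/2$, we use $0\leq a_l\leq1$ and $\gamma_l\geq-o(1)$ to obtain
$$t_1\leq k(k-1)-\gamma+4\gamma-2A\gamma+o(1)\leq k(k-1)+o(1).$$

Thus $\|T_n^\perp\|^2\leq k(k-1)+o(1)$ in all cases. Choosing $R$ large in terms of $\epsilon$ and $\delta_0\leq1/R$ gives \eqref{eGoal}.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Theorem \ref{tMain}]
Let $\epsilon$, $\delta$, $\omega$ and $K_0$ be as in either part of Lemma \ref{lGeometry}, with $K_0=2$ in part (i). Put $\sigma=\omega/\delta$ and
$$\ell=\frac{\delta b+(1+\epsilon)\sigma v+(3K_0+8)v}{(k-1)b}.$$
We claim that some exact design $\nu$ with $b$ blocks satisfies $C(\nu)\succeq(1-\ell)bC(\xi)$. We may assume that $\ell<1$. Apply Lemma \ref{lPenalty} with $b_0=(1-\ell)b$. By Lemma \ref{lGeometry}, the resulting design $y$ has at most $K_0v$ non-integer elements. By Lemma \ref{lPenalty}(iii),
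$$(k-1-\delta)|y|\leq(k-1-\delta)b-(3K_0+8)v.$$
Hence Lemma \ref{lComplete} applies and proves the claim. It remains to choose the parameters. We use $v/b=k/r\leq2(k-1)/r$.

Given $\eta$, choose $\epsilon>0$ with $(1+\epsilon)^2=1+\eta$. Take $\delta_0$ and $K_0$ from Lemma \ref{lGeometry}(ii), and let $\delta=\sqrt{(k-1)/r}$. If $\delta\leq\delta_0$, then $\sigma v=(1+\epsilon)\delta b$, and
$$\ell\leq\frac{2+\eta}{\sqrt{r(k-1)}}+\frac{6K_0+16}{r}.$$
If $\delta>\delta_0$, then $1/k<1/(\delta_0^2r)$, and \eqref{eCrude} gives a loss of at most $(4+2\delta_0^{-2})/r$. This proves \eqref{eMain}.

For the explicit version, suppose first that $b>2v$. Use Lemma \ref{lGeometry}(i) with $\epsilon=0$ and $\delta=\sqrt{2v/b}<1$. Then $\sigma v=2v/\delta+4v+2\delta v\leq\delta b+6v$, and
$$\ell\leq\frac{2\delta}{k-1}+\frac{20v}{(k-1)b}\leq\frac4{\sqrt{r(k-1)}}+\frac{40}r.$$
If $b\leq2v$, then $1/k\leq2/r$, and \eqref{eCrude} gives a loss of at most $7/r$.
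\end{proof}

\section{Optimality}\label{sOptimal}

\subsection{General systems of contrasts}

The design $\nu$ in Theorem \ref{tMain} does not depend on the contrasts or on the criterion.

\begin{corollary}\label{cEff}
Let $\xi$, $\nu$ and $\kappa$ be as in Theorem \ref{tMain}, with $\kappa>0$. If $\xi$ is feasible for $Q^T\tau$, then so is $\nu$, and
$$V_Q(\nu)\preceq(\kappa b)^{-1}V_Q(\xi).$$
Consequently, $\Phi(\nu)\geq\kappa b\,\Phi(\xi)$ for every positively homogeneous and Loewner isotonic criterion $\Phi$. If $\xi$ is $\Phi$-optimal, then $\nu$ has efficiency at least $\kappa$ relative to every exact design with $b$ blocks.
\end{corollary}

\begin{proof}
For a non-negative definite matrix $C$, the value $\sup_x(2a^Tx-x^TCx)$ equals $a^TC^+a$ if $a$ lies in the column space of $C$, and it is infinite otherwise. Together with \eqref{eMain}, this gives the first assertion. The matrices $V_Q(\nu)$ and $V_Q(\xi)$ have the same null space as $Q$, so that $N_Q(\nu)\succeq\kappa bN_Q(\xi)$. The last assertion holds because an exact design divided by $b$ is an approximate design.
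\end{proof}

For $E$-optimality, the leading term of this bound is sharp, as Section \ref{sSymmetric} shows. We do not claim sharpness for $\Phi_p$ with finite $p$. For instance, if $k=2$, the results of \cite{NST} give a loss of order $1/r$ for $A$- and $D$-optimality.

\subsection{$\Phi_p$-optimality in blocks of size two}

Following \cite{Rosa}, we represent a system of $s$ pairwise comparisons by a graph $G$ on the treatments, with one edge for each comparison. Then $Q$ is the oriented incidence matrix of $G$, and $L=QQ^T$ is its Laplacian. We assume that $G$ is connected. Powers of $L$ are taken on $1_v^\perp$ and vanish on $1_v$, so that $L^0=I_v-J_v/v$. A design $\xi$ is feasible if and only if $C(\xi)$ is positive definite on $1_v^\perp$. The positive eigenvalues of $V_Q(\xi)$ are then those of $C^+(\xi)L$. Hence the positive eigenvalues of $N_Q(\xi)$ are the eigenvalues of
\begin{equation}\label{eW}
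W=L^{-1/2}C(\xi)L^{-1/2}\quad\text{on }1_v^\perp.
\end{equation}

The next theorem combines two known facts. Maximizing $\Phi_p$ under a single trace constraint is a case of the matrix H\"older inequality (see Chapter 6 of \cite{puk}), and fractional powers of $M$-matrices are again $M$-matrices (\cite{Ando}). We include both short arguments. We write $\xi_{ij}$ for the weight of the block $\{i,j\}$.

\begin{theorem}\label{tPairs}
Let $k=2$, let $G$ be connected, and let $p\in[-\infty,0]$. Put $\theta=p/(p-1)$, with $\theta=1$ for $p=-\infty$. Then, the unique $\Phi_p$-optimal approximate design is
\begin{equation}\label{ePairs}
\xi^*_{ij}=-\frac{2(L^\theta)_{ij}}{\tr\,L^\theta},\qquad1\leq i<j\leq v.
\end{equation}
It satisfies $C(\xi^*)=L^\theta/\tr\,L^\theta$, and its treatment proportions are $w_i=(L^\theta)_{ii}/\tr\,L^\theta$. If $-\infty<p\leq0$, all weights \eqref{ePairs} are positive.
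\end{theorem}

\begin{proof}
The matrix $vI_v-L$ is irreducible and has non-negative elements, so all elements of $e^{-tL}$ are positive for $t>0$. For $0<\theta<1$,
$$L^\theta=\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty(I_v-e^{-tL})\,t^{-1-\theta}\,dt.$$
Thus the weights \eqref{ePairs} are positive. They are clearly positive for $\theta=0$ and non-negative for $\theta=1$. The block $\{i,j\}$ has the information matrix $\frac12(e_i-e_j)(e_i-e_j)^T$. Since $L^\theta1_v=0$, the weights sum to one, and the formulas for $C(\xi^*)$ and $w$ follow.

Let $\xi$ be any feasible approximate design. Write $W$ from \eqref{eW} in an orthonormal basis of $1_v^\perp$ that consists of eigenvectors of $L$, with eigenvalues $\mu_1,\ldots,\mu_{v-1}>0$. Then
\begin{equation}\label{eTrace}
\sum_a\mu_aW_{aa}=\tr\,C(\xi)\leq1.
\end{equation}
For finite $p$, we must minimize $\tr\,\psi(W)$, where $\psi(t)=t^p$ if $p<0$ and $\psi(t)=-\log t$ if $p=0$. The function $\psi$ is strictly convex, so Jensen's inequality gives $\tr\,\psi(W)\geq\sum_a\psi(W_{aa})$, with equality only if $W$ is diagonal. By the Lagrange conditions, the last sum has the unique minimizer $W_{aa}=\mu_a^{\theta-1}/\tr\,L^\theta$ under \eqref{eTrace}. For $p=-\infty$, inequality \eqref{eTrace} gives $\lambda_{\min}(W)\leq1/\tr\,L$, with equality only if $W=I_{v-1}/\tr\,L$.

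In each case, the bound is attained if and only if $C(\xi)=L^\theta/\tr\,L^\theta$. The off-diagonal elements of this equation force $\xi=\xi^*$.
\end{proof}

For $p=-\infty$, the optimal design is uniform on the edges of $G$, and its treatment proportions are proportional to the vertex degrees. \cite{Rosa} obtained these proportions without blocks for bipartite graphs. In blocks of size two, they are optimal for every connected graph. For finite $p$, the support has $v(v-1)/2$ blocks. The guarantee for efficient rounding is then useful only if $b$ is large compared with $v^2$, whereas Theorem \ref{tMain} requires only that $b$ be large compared with $v$.

\begin{example}
Let $G$ have the edges $12$, $13$, $23$ and $14$. \cite{Rosa} showed that the proportions $(3/8,1/4,1/4,1/8)$ are not $E$-optimal for this graph in the model without blocks. By Theorem \ref{tPairs}, they are the proportions of the $E$-optimal design in blocks of size two. The positive eigenvalues of $L$ are $4$, $3$ and $1$, with eigenvectors $(3,-1,-1,-1)^T$, $(0,1,-1,0)^T$ and $(0,1,1,-2)^T$. For $A$-optimality, $\theta=1/2$, and
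$$\xi^*_{12}=\xi^*_{13}=\xi^*_{14}\approx0.211,\qquad\xi^*_{23}\approx0.225,\qquad\xi^*_{24}=\xi^*_{34}\approx0.070.$$
About one block in seven is thus spent on pairs whose comparison is not of interest.
\end{example}

\subsection{$E$-optimality for bipartite systems}

\begin{proposition}\label{pBipartite}
Let $G$ be a connected bipartite graph with $s$ edges, and let $k\geq2$. For each edge, form a block with $\lfloor k/2\rfloor$ trials of one endpoint and $\lceil k/2\rceil$ trials of the other. The uniform distribution $\xi^*$ on these blocks is an $E$-optimal approximate design, and $\Phi_{-\infty}(\xi^*)=\lfloor k^2/4\rfloor/(ks)$.
\end{proposition}

\begin{proof}
We have $C(\xi^*)=\lfloor k^2/4\rfloor L/(ks)$, and the value follows from \eqref{eW}. Let $x\in\{-1,1\}^v$ describe the bipartition, so that $x^TLx=4s$. A block with $a$ trials on one side satisfies $x^TC_nx=4a(k-a)/k\leq4\lfloor k^2/4\rfloor/k$. Every feasible approximate design satisfies $C(\xi)\succeq\Phi_{-\infty}(\xi)L$. Evaluating both sides at $x$ proves the optimality.
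\end{proof}

For even $k$, this value is $1/(4s)$ per trial, which is the optimum found by \cite{Rosa} in the model without blocks. By Corollary \ref{cEff}, an exact block design attains the fraction $\kappa$ of that optimum. This holds even if there are far fewer blocks than comparisons.

\section{All pairwise comparisons}\label{sSymmetric}

Let $v\geq k$, and let $\bar\xi$ be uniform on the blocks that consist of $k$ distinct treatments. Then
$$C(\bar\xi)=\frac{k-1}{v-1}\Big(I_v-\frac1vJ_v\Big).$$
This matrix is completely symmetric and has the largest possible trace. Thus $\bar\xi$ is $E$-optimal for all pairwise comparisons. The $E$-efficiency of an exact design $\nu$ with $b$ blocks relative to $\bar\xi$ is the largest number $\mathrm{eff}(\nu)$ such that $C(\nu)\succeq\mathrm{eff}(\nu)\,bC(\bar\xi)$.

We need a version of the Alon--Boppana bound that allows unequal degrees and multiple edges. Its proof adapts the non-backtracking walk argument of \cite{Hoory}.

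\begin{lemma}\label{lAB}
For every $\eta>0$, there exists $D_0$ such that the following holds for $D\geq D_0$ and $v\geq v_0(D,\eta)$. If a loopless multigraph on $v$ vertices has average degree at most $D$, then the smallest eigenvalue $\mu$ of its Laplacian $\Lambda$ on $1_v^\perp$ is at most $D-(2-\eta)\sqrt D$.
\end{lemma}

\begin{proof}
In this proof, $o(1)$ refers to $D\to\infty$. We may assume that $\mu\geq D-2\sqrt D$. If $x$ has at most $m$ non-zero elements, then
\begin{equation}\label{eLocal}
x^T\Lambda x\geq\mu\big(\|x\|^2-(1_v^Tx)^2/v\big)\geq\mu(1-m/v)\|x\|^2.
\end{equation}
For $x=e_i$ and $v\geq\sqrt D$, this shows that the degrees satisfy $d_i\geq D-3\sqrt D$. The numbers $f_i=d_i-D+3\sqrt D$ are therefore non-negative, and their sum is at most $3v\sqrt D$.

Delete the vertices with $f_i>D^{3/4}$. There are at most $3vD^{-1/4}$ of them, and their total degree is $o(1)Dv$. Then repeatedly delete vertices of degree at most one, which removes at most $v$ further edges. The degrees in the remaining multigraph satisfy $2\leq d_i'\leq(1+o(1))D$ and $\sum_id_i'=(1-o(1))Dv$.

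Consider the random walk in the remaining multigraph that leaves each vertex along a uniformly chosen edge other than the edge by which it arrived. Fix an integer $T$ and the first directed edge of the walk, and let $X_t$ be the vertex reached after $t$ steps. Define $x_i\geq0$ by $x_i^2=\sum_{t=1}^T\Pr(X_t=i)$. Equivalently, $x_i^2$ is the sum of $\Pr(\alpha)$ over all walks $\alpha$ of lengths $1,\ldots,T$ that end at $i$. We have $\|x\|^2=T$, and $x$ has at most $(2D)^T$ non-zero elements.

Fix an edge with endpoints $i$ and $j$. Consider the pairs $(\alpha,\alpha')$ of such walks in which $\alpha'$ extends $\alpha$ by one step along this edge. Since the walks do not backtrack, no walk belongs to two of these pairs. In each pair, one walk ends at $i$ and the other at $j$. By the Cauchy--Schwarz inequality, $\sum\sqrt{\Pr(\alpha)\Pr(\alpha')}\leq x_ix_j$. A walk that ends at $i$ has $d_i'-1$ equally likely extensions, so summing over the edges gives
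$$x^T\Lambda x\leq\sum_{t=1}^TE\,d_{X_t}-2\sum_{t=1}^{T-1}E\sqrt{d'_{X_t}-1}.$$

Now average over a uniformly chosen first directed edge. The uniform distribution on directed edges is stationary, so that $\Pr(X_t=i)=d_i'/\sum_jd_j'\leq(1+o(1))/v$ for every $t$. Hence
$$E\,d_{X_t}=D-3\sqrt D+Ef_{X_t}\leq D+o(1)\sqrt D.$$
By H\"older's inequality,
$$E\sqrt{d'_{X_t}-1}\geq\Big(\frac1v\sum_id_i'\Big)^{1/2}-1=(1-o(1))\sqrt D.$$
For some first edge, we therefore have $x^T\Lambda x/\|x\|^2\leq D-(2-2/T-o(1))\sqrt D$. The lemma follows from \eqref{eLocal} by choosing $T$, then $D_0$, and then $v_0$ large enough.
\end{proof}

\begin{theorem}\label{tLower}
Let $\nu$ be any exact design with $b$ blocks of size $k\leq v$.
\begin{enumerate}
\item[(i)] Let $\eta>0$. If $r(k-1)\geq D_0$ and $v\geq v_0(r(k-1),\eta)$, with $D_0$ and $v_0$ from Lemma \ref{lAB}, then
$$\mathrm{eff}(\nu)\leq1-\frac{2-\eta}{\sqrt{r(k-1)}}.$$
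\item[(ii)] If $v=k+1$, then $\mathrm{eff}(\nu)\leq(1-1/b)(k+1)/(k-1)$.
\end{enumerate}
Consequently, for no $k\geq2$ can the number $2$ in \eqref{eMain} be replaced by a smaller one, and \eqref{eMain} cannot hold for all $v$, $b$, $k$ with $K<1$.
\end{theorem}

\begin{proof}
The matrix $kC(\nu)$ is the Laplacian of a loopless multigraph, and its trace is at most $bk(k-1)$. The average degree is thus at most $D=r(k-1)$. Since $kbC(\bar\xi)\succeq D(I_v-J_v/v)$, part (i) follows from Lemma \ref{lAB}.

If $v=k+1$, then $N<bv$, and some treatment $i$ occurs at most $b-1$ times. Hence $C(\nu)_{ii}\leq b-1$, while $bC(\bar\xi)_{ii}=b(k-1)/(k+1)$. This proves (ii).

For the first consequence, fix $k$, let $r$ be a large integer and let $v$ be a large multiple of $k$. Then $K/r$ is negligible compared with $1/\sqrt{r(k-1)}$, and (i) applies. For the second, fix $b$ and let $k\to\infty$ with $v=k+1$. Then $r\to b$, so that $\kappa\to1-K/b$, whereas the bound in (ii) tends to $1-1/b$.
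\end{proof}

\end{document}
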